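# Nonconvex ADMM without the Range Assumption: A Sharp Penalty Threshold with Application to Color Image Inpainting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Su and Huang proved global convergence of a proximal linearized ADMM with two linear constraints (PL-ADMM-NF). Their theorem needs a range inclusion and an injective observation operator, and the latter excludes images with missing pixels. We remove both hypotheses and determine how large the penalties must be. The answer is governed by the sine $s$ of the Friedrichs angle between the ranges of the two constraint blocks. Measure the Lipschitz constant $\ell$ of the gradients, the total weak convexity modulus $t$ and the proximal weights $q$ relative to the penalty. For injective blocks, the method converges if $K\ell<1$ and $t+Kqs<s^2$, where $K$ depends only on the dual step size $\mu\in(0,2)$. For $q=0$, the condition $t<s^2$ is necessary and sufficient in this regime. The term $qs$ also has the right order. An explicit condition covers blocks of arbitrary rank. The results apply to the noise-free sparse low-rank quaternion model with any nonzero observation operator.

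**Key words**: Nonconvex linearized ADMM, Range assumption, Friedrichs angle, Quaternion matrix completion.

## 1 Introduction

Image recovery models often combine a nonconvex low-rank term, a sparsity term and linear constraints. The alternating direction method of multipliers (ADMM) suits them because it treats the two terms separately. Its nonconvex theory, however, usually requires the range of one constraint block to contain the range of the other. Imposing the observations exactly can destroy this *range assumption*. We ask how much penalty is needed without it.

### 1.1 The model

We consider
$$
\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad C_1x+B_1y=b_1,\quad B_2y=b_2, \tag{1}
$$
where $\nabla f$ and $\nabla g$ are Lipschitz with constants $L_f,L_g>0$. In the model SLRQA-NF of Deng, Su and Huang [1], $x$ and $y$ are quaternion matrices, the constraints are $x=y$ and $Ty=b_2$, and
$$
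f(x)=\sum_i\phi\Big(\sqrt{\sigma_i(x)^2+\varepsilon^2}\Big). \tag{2}
$$
Here $\phi$ is a rank surrogate, $g$ is a positive multiple of the Huber function, and $T$ maps transform coefficients to observed pixels.

The algorithm PL-ADMM-NF uses penalties $\beta_1,\beta_2$ for the two constraints. Its convergence theorem [1, Theorem 4.6] assumes that $\operatorname{range}B_1\subseteq\operatorname{range}C_1$ and that $B_2$ is injective. The second hypothesis means that the constraints alone determine $y$. It fails for SLRQA-NF as soon as one pixel is missing.

### 1.2 Related work

**ADMM under the range assumption.** Global convergence is proved in [2, 3, 4], among others. Themelis and Patrinos [5] give tight penalty bounds when the matrix of the smooth block is surjective. In these settings $s=1$, so the angle plays no role.

**Methods without the range assumption.** Prox-PDA [6] treats smooth problems with a joint primal step. Zhang and Luo [7] add an averaged primal sequence and take a small dual step. Kong and Monteiro [8] damp the multiplier update. Lin, Yang, Chen and Ma [9] treat fixed-parameter ADMM with two nonsmooth blocks, under subtransversality and for a sufficiently large penalty. The papers [7, 8, 9] allow nonsmooth terms, which we do not. We know of no published sharp penalty threshold for nonconvex ADMM with non-nested ranges.

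**Tools.** The cosine of the Friedrichs angle is the rate of the Douglas–Rachford method for two subspaces [10]. Our weighted sums of convexity inequalities are multipliers of Zames–Falb type [11]. Integral quadratic constraints of this kind were applied to optimization in [12], and the framework was applied to strongly convex ADMM in [13]. The final step adapts the standard Kurdyka–Łojasiewicz (KL) argument [14]. The new ingredient is a pair of multipliers that loses nothing at the frequency where ADMM becomes unstable.

### 1.3 Contribution

- **A sharp threshold.** We prove global convergence of the unmodified iteration when $K_\mu\ell<1$ and $t+K_\mu qs<s^2$ (Theorem 4.2). For the constraints of SLRQA-NF, let $f$ be $\rho$-weakly convex, let $g$ be convex, and let $\sigma$ be the smallest nonzero singular value of $T$. With $\beta_1>K_\mu\max\{L_f,L_g\}$ and no proximal terms, the condition is
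$$
\frac1{\beta_1}+\frac1{\beta_2\sigma^2}<\frac1\rho. \tag{3}
$$
- **Matching examples.** The inequality $t<s^2$ cannot be weakened, even to $t\le s^2$. Varying proximal weights of order $s$ can cause divergence even when $f=g=0$ (Theorem 5.1).
- **Arbitrary matrices.** A second, fully explicit condition gives convergence with no range or rank hypothesis. It covers the problems of [1, Theorem 4.6] and allows any fixed ratio $\beta_2/\beta_1$.

### 1.4 Organization

Section 2 collects the tools and Section 3 describes the iteration. Section 4 proves convergence, Section 5 proves sharpness, and Section 6 concludes.

## 2 Preliminaries

All spaces are finite-dimensional and real Euclidean. Quaternion matrices carry the inner product $\operatorname{Re}\operatorname{tr}(x^*y)$. On complexifications, $\langle\cdot,\cdot\rangle$ is linear in its first argument. We write $\Delta z_k=z_k-z_{k-1}$ and $\sigma_{\min}(C)=\min_{|x|=1}|Cx|$. The smallest nonzero singular value of $C$ is $\sigma_+(C)$, and $P_U$ is the orthogonal projector onto $U$.

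**Principal angles.** Let $U,V$ be subspaces. The singular value decomposition of $P_U|_V$ splits $U+V$ into mutually orthogonal *principal blocks* $\operatorname{span}\{u,v\}$, with $\langle u,v\rangle=-c$ and $c\in[0,1]$. The vectors $u$ and $v$ run through orthonormal bases of $U$ and $V$. An unpaired basis vector is orthogonal to the other subspace. We treat it as a block with $c=0$ whose other coordinate is zero.

Put $\varsigma=\sqrt{1-c^2}$. The sine $s$ of the Friedrichs angle is the smallest nonzero $\varsigma$, with $s=1$ if there is none. Nested subspaces have $s=1$.

**Smooth convex functions.** If $\varphi$ is convex and $\nabla\varphi$ is $(1/\Lambda)$-Lipschitz, then [15, Theorem 2.1.5]
$$
\varphi(z')-\varphi(z)+\langle\nabla\varphi(z),z-z'\rangle\ge\tfrac\Lambda2|\nabla\varphi(z)-\nabla\varphi(z')|^2. \tag{4}
$$

**The KL property.** A $C^1$ function $F$ has this property at $z_*$ if
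$$\psi'(F(z)-F(z_*))\,|\nabla F(z)|\ge1$$
for all $z$ near $z_*$ with $F(z)>F(z_*)$. Here $\psi$ is continuous and concave on some $[0,\eta)$, $\psi(0)=0$, and $\psi$ is $C^1$ with $\psi'>0$ on $(0,\eta)$. One $\psi$ works near any compact set of KL points on which $F$ is constant [14, Lemma 6]. Every $C^1$ function definable in the real exponential field has the KL property [16, 17].

**Local forms.** A *local form* in a sequence $(\zeta_k)$ is $Q_k=Q(\zeta_{k-j},\dots,\zeta_{k+j})$, where $Q$ is a fixed real quadratic form. Its *symbol* is the value of the Hermitian extension of $Q$ on a *harmonic* $\zeta_k=e^{\mathrm ik\omega}\hat\zeta$. This value does not depend on $k$.

For an integer interval $I=[l,N]$, let $\partial I$ be the set of integers within distance $J$ of $l$ or $N$. The integer $J$ is fixed, and large compared with the ranges of the finitely many local forms used below.

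**Lemma 2.1.** *If the symbol of $Q$ is nonnegative for all $\hat\zeta$ and all $\omega\in(0,\pi]$, then*
$$\sum_{k\in I}Q_k\ge-\Gamma\sum_{k\in\partial I}|\zeta_k|^2,$$
*where $\Gamma$ depends only on $Q$.*

*Proof.* By conjugation and continuity, the symbol is nonnegative at every frequency. Replace $\zeta_k$ by zero outside $I$. By Parseval's identity, the sum of the resulting forms over all integers is nonnegative. It differs from $\sum_IQ_k$ only in terms involving indices in $\partial I$. ∎

## 3 Algorithm framework

### 3.1 The iteration

We absorb the penalties into the matrices:
$$
C=\begin{pmatrix}\sqrt{\beta_1}\,C_1\\0\end{pmatrix},\qquad
B=\begin{pmatrix}\sqrt{\beta_1}\,B_1\\\sqrt{\beta_2}\,B_2\end{pmatrix}.
$$
The two Lagrange multipliers are divided by $\sqrt{\beta_1}$ and $\sqrt{\beta_2}$ and stacked into $\lambda$. We assume that (1) is feasible and move a feasible point to the origin. The scheme of [1, Section 4.2] becomes
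$$
\begin{aligned}
x_{k+1}&\in\arg\min_x\ f(x)+\tfrac12|Cx+By_k+\lambda_k|^2+\tfrac{L_{k,1}}2|x-x_k|^2,\\
y_{k+1}&=\arg\min_y\ \langle\nabla g(y_k),y\rangle+\tfrac12|Cx_{k+1}+By+\lambda_k|^2+\tfrac{L_{k,2}}2|y-y_k|^2,\\
\lambda_{k+1}&=\lambda_k+\mu(Cx_{k+1}+By_{k+1}).
\end{aligned}\tag{5}
$$
From now on $C$ and $B$ may be any nonzero linear maps. Let $U,V$ be their ranges and let $s$ be as in Section 2. Put $z=(x,y)$, $F(z)=f(x)+g(y)$, $Az=Cx+By$, $\mathcal N=\ker A$ and $\Pi=P_{\mathcal N}$. Define
$$
r_k=Az_k,\qquad \delta_k^2=|\Delta z_k|^2+|r_k|^2,\qquad \mathcal L_k=F(z_k)+\langle\lambda_k,r_k\rangle+\tfrac12|r_k|^2 .
$$
The optimality conditions of (5) are
$$
\begin{aligned}
\nabla f(x_k)+L_{k-1,1}\Delta x_k&=C^*G_{1,k},& G_{1,k}&:=-P_U(\lambda_{k-1}+r_k-B\Delta y_k),\\
\nabla g(y_{k-1})+L_{k-1,2}\Delta y_k&=B^*G_{2,k},& G_{2,k}&:=-P_V(\lambda_{k-1}+r_k).
\end{aligned}\tag{6}
$$

The letter $K$ denotes positive constants that depend only on $\mu$. The letter $\Gamma$ denotes positive constants that may also depend on $C$, $B$ and the numerical bounds in Assumption 4.1 below. They do not otherwise depend on $f$, $g$ or the run.

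For bounded weights, (6) gives the first of the estimates
$$
|\nabla F(z_k)+A^*\lambda_k|\le\Gamma\delta_k,\qquad
|\Pi\nabla F(\Pi z_k)|\le\Gamma\delta_k,\qquad
|\mathcal L_k-F(\Pi z_k)|\le\Gamma\delta_k^2. \tag{7}
$$
The second follows from $\Pi A^*=0$ and $|z_k-\Pi z_k|\le\Gamma|r_k|$. For the third, expand $F$ at $z_k$ and use $\langle\lambda_k,r_k\rangle=\langle A^*\lambda_k,z_k-\Pi z_k\rangle$.

### 3.2 The iteration on harmonics

Let $\zeta_k=\Pi\Delta z_k+(\mathrm{Id}-\Pi)z_k$, so that $|\zeta_k|\le\Gamma\delta_k$. Each of $\Delta z_k$, $r_k$ and $\Delta G_{i,k}$ is a fixed linear combination of finitely many shifts of $\zeta_k$. Quadratic expressions in them are therefore local forms.

For $\mu\in(0,2)$ and $\omega\in(0,\pi]$, put $\mu_0=\min\{\mu,2-\mu\}$ and
$$
w=e^{-\mathrm i\omega},\qquad d=1-w,\qquad m=|d|^2=d+\bar d\in(0,4],\qquad h=1+\mu w/d .
$$
Direct calculation gives
$$
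h=1-\frac{\mu d}m,\quad \operatorname{Re}h=1-\frac\mu2,\quad n:=|dh|^2=\mu^2+(1-\mu)m\ge\mu_0^2,\quad \frac wh=\frac{m+(\mu-m)d}n. \tag{8}
$$
Since $d\ne0$, every harmonic $\zeta$ comes from a harmonic $z$, and we may take $\hat\lambda=\mu\hat r/d$. On a principal block, write the components of $C\hat x$ and $B\hat y$ as $Xu$ and $Yv$. The coordinates of $\hat G_1,\hat G_2$ and the residual on this block satisfy
$$
G_1=-hX+c(h-d)Y,\qquad G_2=-h(Y-cX),\qquad |\hat r|^2=\varsigma^2|X|^2+|Y-cX|^2. \tag{9}
$$

## 4 Convergence analysis

**Assumption 4.1.** Condition A1 holds, together with A2 or A3.

**A1.** The functions $f,g$ are bounded below and have $L_f$- and $L_g$-Lipschitz gradients. Moreover $\mu\in(0,2)$ and $0\le q_i^-\le L_{k,i}\le q_i<\infty$.

**A2 (explicit condition).** The numbers
$$
a_1=\max\Big\{\frac{q_1^-}2,\ q_1^-+\frac{\sigma_{\min}(C)^2-L_f}2\Big\},\qquad a_2=q_2^-+\frac{\sigma_{\min}(B)^2-L_g}2
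$$
are positive. With $\ell_1=(L_f+2q_1)/\sigma_+(C)$, $\ell_2=(L_g+2q_2)/\sigma_+(B)$ and $\mu_1=(2+\mu)/\mu_0$,
$$
\Theta:=\frac1{\mu_0^2s^4}\Big(\frac{\ell_1^2}{a_1}+\frac{\mu_1^2\ell_2^2}{a_2}\Big)<\frac1\mu .
$$

**A3 (sharp condition).** The maps $C,B$ are injective. The gradients of $f\circ C^{-1}$ on $U$ and $g\circ B^{-1}$ on $V$ are $\ell$-Lipschitz. The functions $f+\frac{t_1}2|C\cdot|^2$ and $g+\frac{t_2}2|B\cdot|^2$ are convex, where $t_1,t_2\ge0$. With $t=t_1+t_2$ and $q=\max\{q_1/\sigma_{\min}(C)^2,\ q_2/\sigma_{\min}(B)^2\}$,
$$
K_\mu\ell<1,\qquad t+K_\mu qs<s^2 .
$$
Here $K_\mu\ge1$ depends only on $\mu$ and is fixed in the proof of Lemma 4.5.

**Remark 4.1.** In both cases the subproblems in (5) have solutions. Condition A3 concerns the stacked map $B$, so $B_2$ is arbitrary when $B_1$ is injective.

Multiplying $\beta_1,\beta_2$ by a common factor leaves $s$ unchanged. Condition A2 holds for all large factors provided that

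- $C$ is injective or $q_1^->0$, and
- $B$ is injective or $q_2^->L_g/2$.

Both requirements hold in the setting of [1, Theorem 4.6].

We do not construct a monotone merit function. Instead, with $\mathcal B_I=\sum_{k\in\partial I}\delta_k^2$, we prove
$$
\sum_{k=l}^N\delta_k^2\le\Gamma_0(\mathcal L_l-\mathcal L_N)+\Gamma\,\mathcal B_{[l,N]}\qquad(J<l\le N) \tag{10}
$$
for a fixed constant $\Gamma_0>0$ of the same type as $\Gamma$. Sections 4.1 and 4.2 establish (10) under A2 and A3, and Section 4.3 deduces convergence.

### 4.1 Descent under the explicit condition

Lemma 4.1 replaces the usual stepwise bound on the multiplier increments. It is used under both conditions.

**Lemma 4.1 (Residual bound).** *Suppose A1 holds. For any positive numbers $a_1,a_2$, and $\Theta$ given by the formula in A2,*
$$
\sum_I|r_k|^2\le\Theta\sum_I\big(a_1|\Delta x_k|^2+a_2|\Delta y_k|^2\big)+\Gamma\mathcal B_I .
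$$

*Proof.* We first show that every harmonic satisfies
$$
\mu_0s^2|\hat r|\le|d\hat G_1|+\mu_1|d\hat G_2|. \tag{11}
$$
By Minkowski's inequality it suffices to treat one principal block. By (8) and (9), $|Y-cX|\le|dG_2|/\mu_0$. This settles the case $\varsigma=0$.

If $\varsigma>0$, eliminating $Y$ gives
$$
\chi_0X=-G_1-c(1-d/h)G_2,\qquad \chi_0:=\varsigma^2h+c^2d,
$$
and $|1-d/h|=|\mu+d|/|dh|\le\mu_1$. With $a=m/\varsigma^2$,
$$
|d\chi_0|^2=\varsigma^4\big[c^2(a-\mu)^2+\varsigma^2(\mu^2+(1-\mu)a)\big]\ge\mu_0^2\varsigma^6 .
$$
The inequality is immediate if $\mu\le1$ or $a\le4$. Otherwise it follows from
$$\mu^2+(1-\mu)a=\mu_0^2-(\mu-1)(a-4),\qquad \varsigma^2(a-4)\le4c^2\le c^2(a-\mu)^2 .$$
Hence $\mu_0\varsigma^3|X|\le|dG_1|+c\mu_1|dG_2|$. By (9),
$$
\mu_0\varsigma^2|\hat r|\le|dG_1|+\sqrt{c^2\mu_1^2+\varsigma^4}\,|dG_2| .
$$
Since $\mu_1\ge1$ and $\varsigma\ge s$, this proves (11).

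The Cauchy–Schwarz inequality and Lemma 2.1 now give
$$
\sum_I|r_k|^2\le\Theta\sum_I\Big(\frac{a_1}{\ell_1^2}|\Delta G_{1,k}|^2+\frac{a_2}{\ell_2^2}|\Delta G_{2,k}|^2\Big)+\Gamma\mathcal B_I .
$$
Because $G_{1,k}\in U$, (6) implies
$$\sigma_+(C)|\Delta G_{1,k}|\le(L_f+q_1)|\Delta x_k|+q_1|\Delta x_{k-1}| .$$
Thus $\sum_I|\Delta G_{1,k}|^2\le\ell_1^2\sum_I|\Delta x_k|^2+\Gamma\mathcal B_I$. The same argument applies to $G_2$. ∎

**Lemma 4.2 (Descent under A2).** *Conditions A1 and A2 imply (10).*

*Proof.* By minimality, the $x$-step lowers the augmented Lagrangian by at least $\frac12L_{k-1,1}|\Delta x_k|^2$. By (6), the decrease equals
$$
f(x_{k-1})-f(x_k)+\langle\nabla f(x_k),\Delta x_k\rangle+L_{k-1,1}|\Delta x_k|^2+\tfrac12|C\Delta x_k|^2 .
$$
It is therefore at least $a_1|\Delta x_k|^2$. The corresponding identity for the $y$-step contains $\nabla g(y_{k-1})$ and gives a decrease of at least $a_2|\Delta y_k|^2$. Including the multiplier step,
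$$
\Delta\mathcal L_k\le-a_1|\Delta x_k|^2-a_2|\Delta y_k|^2+\mu|r_k|^2 .
$$
Summation and Lemma 4.1 give
$$(1-\mu\Theta)\sum_I\big(a_1|\Delta x_k|^2+a_2|\Delta y_k|^2\big)\le\mathcal L_l-\mathcal L_N+\Gamma\mathcal B_I .$$
A second use of Lemma 4.1 yields (10). ∎

### 4.2 Descent under the sharp condition

We will add the inequalities (4) between iterates several steps apart. The weights must be accurate at the unstable frequency, which is near $m=\mu t$. For small $t=t_1+t_2$, define
$$
\kappa=\frac4\mu,\qquad m_0=\frac{\mu t}{1-t_1},\qquad P=m\Big(1-\frac d2\Big)+\kappa(m_0-m)d,
$$
$$
R_1=1-\frac{t_2w}h,\qquad R_2=\frac{w(1-d/h)}{R_1}.
$$
Lemma 4.3 constructs the weights, and Lemma 4.4 shows that they give descent at every frequency.

**Lemma 4.3 (Multipliers).** *There are $J_0,K,t_*>0$, depending only on $\mu$, with the following property. For $0<t\le t_*$ there exist*
$$
M_i(w)=\sum_{0<|j|\le J_0}\nu_{ij}(1-w^j),\qquad K^{-1}\le\nu_{ij}\le K,\qquad\sum_jj\nu_{ij}=\kappa m_0\qquad(i=1,2)
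$$
*such that, on the unit circle,*
$$
|M_1R_1-P|+|M_2-P\bar R_2|\le Km|m-m_0|. \tag{12}
$$

*Proof.* Regard $m=2-w-w^{-1}$ and $1/h=d/(1-(1-\mu)w)$ as rational functions of $w$. Put $T_1=P/R_1$ and $T_2(w)=P(w)R_2(1/w)$. These functions have real coefficients. For small $t$ they are holomorphic on a fixed closed annulus around the unit circle. As $t\to0$ they converge uniformly there to limits $T_i^0=m(1+O(d))$. Hence
$$T_i^0(e^{-\mathrm i\omega})=\omega^2+\mathrm i\theta_i\omega^3+O(\omega^4)$$
for real numbers $\theta_i$ that depend only on $\mu$.

A sum $\sum\nu_j(1-w^j)$ has this expansion exactly when its moments satisfy
$$\Big(\sum j\nu_j,\ \sum j^2\nu_j,\ \sum j^3\nu_j\Big)=(0,2,-6\theta_i).$$
The weights $\nu_{J_0}=2/(J_0(J_0+1))$ and $\nu_{-1}=2/(J_0+1)$, with all others zero, have moments $(0,2,2(J_0-1))$. Their mirror image has moments $(0,2,-2(J_0-1))$. Suitable equal positive weights have moments $(0,2,0)$. For a large $J_0\ge3$, a convex combination of these three families has the required moments and all weights positive. Call the resulting sum $M_i^0$.

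Let $H_i$ be the polynomial of degree at most three that interpolates $T_i-M_i^0$, with multiplicity, at the zeros of
$$
w^2m(m-m_0)=(w-1)^2\big(w^2-(2-m_0)w+1\big).
$$
It has real coefficients, and $H_i(1)=0$. As $t\to0$, the nodes tend to $1$. The divided differences therefore tend to the first four Taylor coefficients of $T_i^0-M_i^0$, which vanish. So $H_i$ is a combination of $1-w$, $1-w^2$ and $1-w^3$ with coefficients tending to zero. For small $t$, the sum $M_i=M_i^0+H_i$ has weights between two positive constants.

Since $P(1)=0$ and $R_1(1)=R_2(1)=1$, we have $M_i'(1)=P'(1)=-\kappa m_0$. This gives the first moment. Finally, $(T_i-M_i)/(w^2m(m-m_0))$ is holomorphic on the annulus and uniformly bounded on its boundary. The maximum principle gives (12). ∎

**Lemma 4.4 (Frequency inequality).** *After decreasing $t_*$, the following holds for $0<\tau\le t\le t_*$. On a principal block with $\varsigma=0$ or $\varsigma^2\ge t+\tau$, put*
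$$E_1=G_1+t_1X,\qquad E_2=\bar wG_2+t_2Y,\qquad E=(E_1,E_2).$$
*Then*
$$
\operatorname{Re}\big(M_1X\bar E_1+M_2Y\bar E_2\big)\le-\frac\tau K\,m\Big(1+\frac mt\Big)\big(|X|^2+|Y|^2\big)+Km|E|^2 .
$$

*Proof.* All constants in this proof depend only on $\mu$.

*Step 1: elimination.* Put $\xi=X/R_1$. By (9),
$$
Y=c\xi-\frac{wE_2}{hR_1},\qquad \chi\xi=-E_1-cR_2E_2, \tag{13}
$$
where $\chi=\varsigma^2h+c^2d-t_1-t_2w+t_1t_2w/h$. By (8), $\chi=\alpha+\gamma d$ with the real coefficients
$$
\alpha=\varsigma^2-t+\frac{t_1t_2m}n,\qquad \gamma=c^2+t_2-\frac{\mu\varsigma^2}m+\frac{t_1t_2(\mu-m)}n. \tag{14}
$$

*Step 2: two lower bounds on $|\chi|$.* We claim that
$$
\alpha^2+m\gamma^2\le K|\chi|^2,\qquad |m-m_0|\le K|\chi|. \tag{15}
$$
If $m\le1$, then $|\chi|^2=\alpha^2+m\alpha\gamma+m\gamma^2\ge\frac12(\alpha^2+m\gamma^2)$. If $m\ge1$, then $\alpha,\gamma$ are bounded and
$$\operatorname{Re}\chi\ge\varsigma^2(1-\mu/2)+c^2/2-Kt\ge\mu_0/4 .$$
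This proves the first bound.

If $\varsigma=0$, then $-t\le\alpha\le-t/2$ and $\frac12\le\gamma\le2$. Thus $m+t^2\le K|\chi|^2$, which gives the second bound.

If $\varsigma>0$, then $\alpha\ge\tau$, and $\alpha$ is the sum of the nonnegative numbers $\varsigma^2-t$ and $t_1t_2m/n$. From (14),
$$
m\gamma=(1-t_1)(m-m_0)-(m+\mu)(\varsigma^2-t)+(\mu-m)\frac{t_1t_2m}n .
$$
Consequently
$$
|m-m_0|\le K(m|\gamma|+\alpha), \tag{16}
$$
and the second bound follows from the first.

*Step 3: the main term.* We show that
$$
\frac{\operatorname{Re}(P\bar\chi)}m+K|\chi|^2\ge\frac\tau K\Big(1+\frac mt\Big). \tag{17}
$$
Using $\operatorname{Re}d=m/2$ and then (15),
$$
\frac{\operatorname{Re}(P\bar\chi)}m=\alpha\Big(1-\frac m4\Big)+\kappa(m_0-m)\Big(\frac\alpha2+\gamma\Big)
=\alpha\Big(1-\frac{m_0}4\Big)+\kappa\gamma(m_0-m)+O(|\chi|^2).
$$
We may assume that $m_0\le1$.

Suppose $\varsigma=0$. Then $\alpha(1-m_0/4)\ge-t$, $\kappa\gamma m_0\ge2t$ and $m\le K|\chi|^2$. For large $K$, the left side of (17) is at least $t+m\ge\tau(1+m/t)$.

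Suppose $\varsigma>0$. The formula for $\gamma$ gives $\varsigma^2\le Km(1+|\gamma|)$, and hence $\alpha\le Km(1+|\gamma|)$. For any $\eta>0$, separating the cases $|\gamma|\le\eta$ and $|\gamma|>\eta$ gives
$$|\gamma|\alpha\le\eta\alpha+K(1+\eta^{-1})m\gamma^2 .$$
With a small fixed $\eta$, (15) and (16) imply $\kappa|\gamma||m-m_0|\le\alpha/4+K|\chi|^2$. For large $K$, the left side of (17) is therefore at least $\alpha/2+|\chi|^2$.

On the other hand, (15), (16) and Young's inequality give $m\le K(t+\alpha+|\chi|^2)$. Since $\tau\le\min\{t,\alpha\}$, we obtain $\tau(1+m/t)\le K(\alpha+|\chi|^2)$. This proves (17).

*Step 4: the errors.* By (13),
$$
M_1X\bar E_1+M_2Y\bar E_2=-P\bar\chi|\xi|^2+(M_1R_1-P)\xi\bar E_1+c(M_2-P\bar R_2)\xi\bar E_2-\frac{M_2w}{hR_1}|E_2|^2 .
$$
We have $|\chi\xi|\le K|E|$ and $|M_2|+|1/h|\le K\sqrt m$. By (12) and (15), the last three terms are $O(m|E|^2)$. Apply (17) to the first term. The lemma follows because $|X|^2+|Y|^2\le K(|\xi|^2+|E|^2)$ and $\tau(1+m/t)\le5$. ∎

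We now return from harmonics to the iterates.

**Lemma 4.5 (Descent under A3).** *There is $K_\mu$ for which A1 and A3 imply (10).*

*Proof.* Use $z_1=Cx\in U$ and $z_2=By\in V$ as variables. This leaves $\mathcal L_k$ unchanged and changes $\delta_k$ by bounded factors. Conditions (6) become
$$
\nabla f(z_{1,k})+p_{1,k}=G_{1,k},\qquad\nabla g(z_{2,k})+p_{2,k}=G_{2,k+1}, \tag{18}
$$
where $|p_{1,k}|\le q|\Delta z_{1,k}|$ and $|p_{2,k}|\le q|\Delta z_{2,k+1}|$.

Let $K'$ be a constant valid in Lemmas 4.3 and 4.4. Put $\Lambda=2K'^2$, and decrease $t_*$ so that $t_*\le1/(2\Lambda)$. In Steps 1 and 2 we assume that $\ell\le1/(2\Lambda)$ and that $\tau$ satisfies
$$
0<\tau\le t\le t_*,\qquad t+\tau\le s^2. \tag{19}
$$

*Step 1: summing the convexity inequalities.* Put $\varphi_1=f+\frac{t_1}2|\cdot|^2$, $\varphi_2=g+\frac{t_2}2|\cdot|^2$ and $e_{i,k}=\nabla\varphi_i(z_{i,k})$. By (4),
$$
D^j_{i,k}:=\varphi_i(z_{i,k-j})-\varphi_i(z_{i,k})+\langle e_{i,k},z_{i,k}-z_{i,k-j}\rangle\ge\tfrac\Lambda2|e_{i,k}-e_{i,k-j}|^2. \tag{20}
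$$
For $j>0$, suppressing $i$, define
$$
H^j_k=\sum_{a=0}^{j-1}\langle e_k-e_{k-a},\Delta z_{k-a}\rangle,\qquad
H^{-j}_k=-\sum_{a=1}^{j}\langle e_k-e_{k+a},\Delta z_{k+a}\rangle .
$$
Then
$$D_k^j=H_k^j+\sum_{a=0}^{j-1}D^1_{k-a},\qquad D_k^{-j}=H_k^{-j}-\sum_{a=1}^jD^1_{k+a}.$$
Also $0\le D_k^1\le\Gamma\delta_k^2$. So, for either sign of $j$, the sums $\sum_ID_k^j$ and $\sum_I(H_k^j+jD_k^1)$ differ by at most $\Gamma\mathcal B_I$.

Next, $D^1_{1,k}+D^1_{2,k}=-\Delta\mathcal L_k+H_k^0$, where
$$
H_k^0=\langle\nabla F(z_k)+A^*\lambda_k,\Delta z_k\rangle+\mu\langle r_k,r_{k-1}\rangle+\tfrac12\Delta|r_k|^2+\tfrac12\sum_it_i|\Delta z_{i,k}|^2 .
$$
Multiply (20) by $\nu_{ij}$ and sum over $i$, $j$ and $k\in I$. Both families of weights have first moment $\kappa m_0$, so
$$
0\le\kappa m_0(\mathcal L_l-\mathcal L_N)+\sum_IQ_k+\Gamma\mathcal B_I, \tag{21}
$$
where
$$
Q_k=\kappa m_0H_k^0+\sum_{i,j}\nu_{ij}\Big(H^j_{i,k}-\tfrac\Lambda2|e_{i,k}-e_{i,k-j}|^2\Big).
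$$

*Step 2: the symbol.* Eliminate the gradients by (18). Both $\Delta e_k$ and $\nabla F(z_k)+A^*\lambda_k$ become fixed finite linear combinations of shifts of $(\zeta,p)$. Thus $Q_k$ is a local form in $(\zeta,p)$.

The symbol of $H^j_{i,k}$ is $\operatorname{Re}[(1-w^j-jd)\langle\hat z_i,\hat e_i\rangle]$. In $H_k^0$, the terms
$$\langle\lambda_k,\Delta r_k\rangle+\mu\langle r_k,r_{k-1}\rangle=\Delta\langle\lambda_k,r_k\rangle\qquad\text{and}\qquad\tfrac12\Delta|r_k|^2$$
vanish on harmonics. So the symbol of $H_k^0$ is $\sum_i\operatorname{Re}[d\langle\hat z_i,\hat e_i\rangle]$, and that of $Q_k$ is
$$
\mathcal S=\sum_i\Big(\operatorname{Re}\big[M_i\langle\hat z_i,\hat e_i\rangle\big]-\Lambda\operatorname{Re}M_i\,|\hat e_i|^2\Big).
$$
Here $\hat e=\hat E-\hat p$, where $\hat E$ has the block coordinates of Lemma 4.4. Lemma 4.3 and the relation $1-w^j=jd+O(m)$ give
$$\operatorname{Re}M_i\ge m/K',\qquad |M_i|\le K(m+t\sqrt m).$$
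Sum Lemma 4.4 over the blocks and use $|\hat e|^2\ge\frac12|\hat E|^2-|\hat p|^2$. By the choice of $\Lambda$, the terms in $|\hat E|^2$ cancel, leaving
$$
\mathcal S\le-\frac\tau{K'}m\Big(1+\frac mt\Big)|\hat z|^2+K(m+t\sqrt m)|\hat z||\hat p|+K|\hat p|^2 .
$$
Since $(m+t\sqrt m)^2\le2tm(1+m/t)$ and $\tau\le t$, Young's inequality gives
$$
\mathcal S\le-\frac\tau{2K'}\,m|\hat z|^2+K''\frac t\tau|\hat p|^2,
$$
where $K''$ depends only on $\mu$. Lemma 2.1, the bounds on $p$ and (21) now imply
$$
\Big(\frac\tau{2K'}-\frac{K''tq^2}\tau\Big)\sum_I|\Delta z_k|^2\le\kappa m_0(\mathcal L_l-\mathcal L_N)+\Gamma\mathcal B_I .
$$
Together with Lemma 4.1, this proves (10) whenever
$$
\tau>K_0q\sqrt t,\qquad K_0:=\sqrt{2K'K''}. \tag{22}
$$

*Step 3: the choice of $K_\mu$.* We may assume $t_i\le\ell$. Then A3 gives $t<2/K_\mu$ and $q<s/K_\mu$. Put $s_0^2=\min\{s^2,t_*\}$. If $K_\mu\ge2\Lambda$ is large enough in terms of $K_0$ and $t_*$, then
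$$t+K_0qs_0<s_0^2,\qquad K_0q<s_0/2 .$$
For $s_0=s$ this follows directly from A3. For $s_0^2=t_*$ it follows from the smallness of $t$ and $q$.

Now increase $t_1$, if necessary, so that $t$ becomes $\max\{t,s_0^2/2\}$. This preserves the convexity of $\varphi_1$. The number $\tau=s_0^2-t$ then satisfies (19) and (22). ∎

### 4.3 Global convergence

The boundary term at $N$ in (10) does not by itself exclude exponential growth. Lemma 4.6 and a truncation of the objective rule this out.

**Lemma 4.6 (Polynomial growth).** *Let $\mu\in(0,2)$, and let $C^*C+q_1\mathrm{Id}$ and $B^*B+q_2\mathrm{Id}$ be positive definite. If $\nabla f,\nabla g$ are bounded and $L_{k,i}=q_i\ge0$ for all large $k$, then the iterates grow at most polynomially.*

*Proof.* For large $k$, (6) and the multiplier update form a linear recursion with constant coefficients and bounded input. It suffices to exclude an eigenvalue $1/w$ with $0<|w|<1$.

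For such $w$, both $d=1-w$ and $h=1+\mu w/d$ have positive real part, so $\vartheta=d/h\notin(-\infty,0]$. An eigenvector has $d\lambda=\mu(Cx+By)$, hence $(x,y)\ne0$. It satisfies
$$
(C^*C+\vartheta q_1)x=-(1-\vartheta)C^*By,\qquad (B^*B+\vartheta q_2)y=-B^*Cx .
$$
With $a=-\langle By,Cx\rangle$, we get
$$
|Cx|^2+\vartheta q_1|x|^2=(1-\vartheta)a,\qquad |By|^2+\bar\vartheta q_2|y|^2=a .
$$
If $y=0$, the first identity forces $x=0$. So $y\ne0$. Substituting for $a$ and taking imaginary parts gives
$$\operatorname{Im}\vartheta\,\big(q_1|x|^2+|By|^2+q_2|y|^2\big)=0 .$$
Hence $\vartheta>0$ and $a>0$. But then $a^2\le|Cx|^2|By|^2\le(1-\vartheta)a^2$, a contradiction. ∎

**Theorem 4.1 (Square summability).** *Under Assumption 4.1, every sequence generated by (5) satisfies $\sum_k\delta_k^2<\infty$.*

*Proof.* We may assume $f,g\ge0$. Then $|\nabla f|^2\le2L_ff$ and $|\nabla g|^2\le2L_gg$. For $\eta,R>0$, choose a nondecreasing $C^2$ function $\Phi$ on $[0,\infty)$ such that

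- $\Phi(a)=a$ for $a\le R$,
- $-\eta/a\le\Phi''(a)\le0$ for $a>0$, and
- $\Phi$ is eventually constant.

This is possible because $\int^\infty da/a$ diverges. The functions $\tilde f=\Phi\circ f$ and $\tilde g=\Phi\circ g$ are nonnegative and have bounded gradients. Almost everywhere,
$$\nabla^2\tilde f=\Phi'(f)\nabla^2f+\Phi''(f)\nabla f\nabla f^{\mathsf T},$$
and likewise for $\tilde g$. Thus $L_f,L_g,\ell$ grow by a factor of at most $1+2\eta$, and each $t_i$ grows by at most $2\eta\ell$. The inequalities in A2 and A3 are strict. We can therefore fix $\eta$ so that $(\tilde f,\tilde g)$ satisfies Assumption 4.1 with bounds independent of $R$.

Fix $N_0>2J+1$. For large $R$, the first $N_0$ steps of the given run are also valid steps for $(\tilde f,\tilde g)$. Indeed, the gradients at these iterates are unchanged. The $x$-iterates remain global minimizers because the optimal values are below $R$, while $\tilde f\ge R$ wherever $\tilde f\ne f$.

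Continue the truncated run with weights $L_{k,i}=q_i$, and let $W_N$ be its partial sum $\sum_{k=1}^N\tilde\delta_k^2$. Apply (10) with $l=J+1$, and use the bound $\tilde{\mathcal L}_N\ge-\Gamma\tilde\delta_N^2$ from (7). This gives
$$W_N\le H+\Gamma(W_{N+J}-W_{N-J-1})\qquad(N>J),$$
with $H$ independent of $R$ and $N_0$. Since $W_N$ is nondecreasing,
$$W_{N+2J+1}-H\ge(1+\Gamma^{-1})(W_N-H)\qquad(N\ge0).$$
If some $W_N$ exceeded $H$, the sums would grow exponentially, contrary to Lemma 4.6. Hence $\sum_{k\le N_0}\delta_k^2=W_{N_0}\le H$ for every $N_0$. ∎

We can now prove the main result.

**Theorem 4.2 (Global convergence).** *Let Assumption 4.1 hold, and run (5) from any starting point.*

1. *The KKT residual $\mathrm{res}_k=|\nabla F(z_k)+A^*\lambda_k|+|r_k|$ is square summable. In particular, $\min_{j\le k}\mathrm{res}_j=o(k^{-1/2})$, and every cluster point is a KKT point.*
2. *If $F|_{\mathcal N}$ has bounded sublevel sets, then $(x_k,y_k,\lambda_k)$ is bounded.*
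3. *If, in addition, $F|_{\mathcal N}$ has the KL property at the cluster points of $(z_k)$, then*
$$\sum_k\big(|\Delta x_k|+|\Delta y_k|+|\Delta\lambda_k|\big)<\infty,$$
*and the sequence converges to a KKT point. The convergence is R-linear if $\psi$ can be taken to be a multiple of the square root.*

*Proof.* Part 1 follows from (7) and Theorem 4.1.

Put $F_k=F(\Pi z_k)$. By (7), inequality (10) also holds with $F_k$ in place of $\mathcal L_k$. Since $\delta_k\to0$, the sequence $F_k$ is bounded and $\limsup F_k\le\liminf F_k$. So it has a limit $F_*$. Under the hypothesis of part 2, $\Pi z_k$ is bounded, and hence so is $z_k$. Then $A^*\lambda_k$ is bounded by (7). Since $\lambda_k-\lambda_0\in\operatorname{range}A$, part 2 follows.

For part 3, put $S_l=\sum_{k\ge l}\delta_k^2$. For a large $l$, write $S=S_{l-J}$, $S'=S_{l+J+1}$ and $D_l=\sqrt{S-S'}\ge\delta_l$. Letting $N\to\infty$ in (10) gives
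$$
S\le\Gamma_0(F_l-F_*)+\Gamma_1D_l^2 \tag{23}
$$
for a constant $\Gamma_1$. We may assume $S>0$. If $S\le2\Gamma_1D_l^2$, then
$$D_l\le\sqrt{2\Gamma_1}\,\frac{S-S'}{\sqrt S}\le2\sqrt{2\Gamma_1}\,\big(\sqrt S-\sqrt{S'}\big).$$
Otherwise $F_l-F_*\ge S/(2\Gamma_0)>0$. The uniform KL inequality and (7) then give $1\le\Gamma\psi'(S/(2\Gamma_0))D_l$. By concavity,
$$
D_l\le\Gamma\psi'\Big(\frac S{2\Gamma_0}\Big)(S-S')\le2\Gamma\Gamma_0\Big[\psi\Big(\frac S{2\Gamma_0}\Big)-\psi\Big(\frac{S'}{2\Gamma_0}\Big)\Big].
$$
Both upper bounds are nonnegative and telescope in $l$. Hence $\sum\delta_l<\infty$. Since $\Delta\lambda_k=\mu r_k$, the sequence has finite length.

If $\psi$ is a multiple of the square root, then $F_l-F_*=O(D_l^2)$. By (23), $S=O(S-S')$, so $S_l$ decays geometrically. ∎

We next apply the theorem to the image model. Let $\phi$ be nondecreasing, $C^2$ on $[\varepsilon,\infty)$ and definable in the real exponential field. Suppose that
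$$
\rho=\sup_{a\ge\varepsilon}\max\{-\phi''(a),0\},\qquad L_f=\sup_{a\ge\varepsilon}\max\{|\phi''(a)|,\ \phi'(a)/a\}
$$
are finite. This includes the surrogates in [1, Table 1], with Schatten exponents in $(0,1]$ and a constant weight.

**Corollary 4.1 (SLRQA-NF).** *Let $T\ne0$ be any linear map with $b_2\in\operatorname{range}T$. Let $\mu\in(0,2)$ and $L_{k,i}\in[0,\bar q]$, and put*
$$\beta_e=\Big(\frac1{\beta_1}+\frac1{\beta_2\sigma_+(T)^2}\Big)^{-1}.$$
*Suppose that A2 holds, or that*
$$
\beta_1>K_\mu\max\{L_f,L_g\},\qquad \beta_e>\rho+K_\mu\bar q\sqrt{\beta_e/\beta_1}. \tag{24}
$$
*Then every sequence generated by PL-ADMM-NF has finite length and converges to a KKT point of SLRQA-NF.*

*Proof.* Put $R=\sqrt{a^2+\varepsilon^2}$. The second derivative of the even function $a\mapsto\phi(R)$ is
$$\frac{a^2}{R^2}\phi''(R)+\frac{\varepsilon^2}{R^2}\frac{\phi'(R)}R\in[-\rho,L_f].$$
An even convex function, summed over the singular values, is a convex function of a complex matrix [18]. The same holds for a quaternion matrix, because its complex adjoint depends real-linearly on it and repeats each singular value twice [19]. So $f+\frac\rho2|\cdot|^2$ and $\frac{L_f}2|\cdot|^2-f$ are convex, and $\nabla f$ is $L_f$-Lipschitz.

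The function $f$ is bounded below, $g$ is convex and coercive, and both are definable. Further, $C^*C=\beta_1\mathrm{Id}$ and $B^*B\succeq\beta_1\mathrm{Id}$. A right singular vector of $T$ with singular value $\sigma_j$ gives a principal block with
$$\varsigma^2=\frac{\beta_2\sigma_j^2}{\beta_1+\beta_2\sigma_j^2}.$$
Hence $s^2=\beta_e/\beta_1$. With $t_1=\rho/\beta_1$ and $t_2=0$, condition (24) implies A3. Theorem 4.2 applies. ∎

**Remark 4.2.** Any $\beta_2>\rho/\sigma_+(T)^2$ satisfies (24) once $\beta_1$ is large, whatever the bound $\bar q$. For inpainting, $\sigma_+(T)=1$. With the Laplace surrogate $\phi(a)=1-e^{-a/a_0}$, every $\beta_2>a_0^{-2}$ is then admissible, independently of the smoothing parameters.

By comparison, even for injective $T$, the conditions of [1] force $\beta_1>3L_f$ and $\beta_2\sigma_+(T)^2+q_2^->11\beta_1$. For this surrogate, $L_f$ has order $1/\varepsilon$.

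The same threshold holds without linearization.

**Corollary 4.2 (Classical ADMM).** *Let $\mu=1$ and $L_{k,i}=0$, and let the $y$-step use $g$ instead of its linearization. After enlarging $K_\mu$, Theorem 4.2 holds under A1 and A3.*

*In particular, suppose there is one penalty $\beta$, the unscaled matrices have orthonormal columns, and $f,g$ are $\rho_f$- and $\rho_g$-weakly convex. Then it suffices that*
$$\beta>\max\Big\{K_\mu L_f,\ K_\mu L_g,\ \frac{\rho_f+\rho_g}{s^2}\Big\}.$$

*Proof.* Now (6) contains $\nabla g(y_k)$, and (18) contains $G_{2,k}$. We have $1/h=d$. In Section 4.2, take
$$E_2=G_2+t_2Y,\qquad R_1=1-t_2d,\qquad R_2=\frac{1-d^2}{R_1},\qquad m_0=\frac t{1-t+t_1t_2}.$$
Then (13) holds without the factor $w$, with $\alpha=\varsigma^2-t$ and $\gamma=c^2+t_1t_2-\varsigma^2/m$. The identity
$$m\gamma=(1-t+t_1t_2)(m-m_0)-(m+1)\alpha$$
gives (16), and the remaining estimates are unchanged. In Theorem 4.1, the truncated $y$-step is treated like the $x$-step. ∎

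## 5 Sharpness of the conditions

The three examples below address the three quantities in A3. Each satisfies A1, and $F|_{\mathcal N}$ is semialgebraic with bounded sublevel sets.

**Theorem 5.1.** *Fix $\mu\in(0,2)$.*

1. *Let $C,B$ be any injective maps with $s<1$, and let $L_{k,i}=0$. There is a problem with $g=0$ and $\ell=t\le s^2$ for which (5) has a bounded run with $r_k\not\to0$.*
2. *There is $K$, depending only on $\mu$, such that whenever $0<Ks\le q\le1$, a problem with Friedrichs sine $s$ and $f=g=0$ has an unbounded run with normalized weights in $[0,q]$.*
3. *A problem with $s=1$, $t=q=0$ and $\ell=2$ has a nonconvergent run.*

*Consequently, let $C,B$ be injective, $q=0$ and $0\le t\le\ell<1/K_\mu$. Then the KKT residual tends to zero for all objectives satisfying A1 with these constants, and all starting points, if and only if $t<s^2$.*

*Proof.* **Part 1.** Take a principal block $\operatorname{span}\{u,v\}$ with $\varsigma=s$. By (8),
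$$\chi_0=s^2+(c^2-\mu s^2/m)\,d .$$
If $\mu s^2\le4c^2$, choose $\omega$ with $m=\mu s^2/c^2$, so that $\chi_0=s^2$. Otherwise choose $\omega=\pi$, so that $\chi_0=s^2(1-\mu/2)+2c^2\in(0,s^2)$.

Put $t=\chi_0$ and $f(x)=\Psi(|Cx|)$, where
$$
\Psi(a)=\begin{cases}-ta^2/2,&0\le a\le1,\\ t(a-2)^2/2-t,&a\ge1.\end{cases}
$$
This function is coercive and semialgebraic. Since $|\Psi''|\le t$ almost everywhere and $|\Psi'(a)/a|\le t$, we may take $\ell=t_1=t$. Define
$$
Cx_k=\cos(k\omega)\,u,\qquad By_k=c\cos(k\omega)\,v,\qquad \lambda_k=\operatorname{Re}\big(\mu e^{\mathrm ik\omega}/d\big)(u+cv).
$$
The multiplier update holds. By (9), $G_{2,k}=0$ and $G_{1,k}=-tCx_k$, so (6) holds as well. Both subproblems are strongly convex because $t<1$, so this is a run of (5). Its residual $|r_k|=s|\cos k\omega|$ does not tend to zero.

**Part 2.** Let $x,y$ be scalars, and let $Cx=xu$ and $By=yv$ for unit vectors with $\langle u,v\rangle=-c=-\sqrt{1-s^2}$. Take $L_{k,2}=0$. The iteration preserves the form $y_k=cx_k$, $\lambda_k=a_k(u+cv)$, and reads
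$$
(1+L_{k,1})\Delta x_{k+1}=-s^2(x_k+a_k),\qquad \Delta a_{k+1}=\mu x_{k+1}.
$$
With $\eta=\sqrt\mu\,s$ and $p_k=s^2(x_k+a_k)/\eta$, this becomes
$$
\Delta x_{k+1}=-\frac{\eta p_k}{1+L_{k,1}},\qquad \Delta p_{k+1}=\eta x_k+O(\eta^2|p_k|),
$$
with constants depending only on $\mu$. Start from a nonzero point. Choose $L_{k,1}=q$ when $x_kp_k>0$, and $L_{k,1}=0$ otherwise.

For small $\eta$, the polar angle of $(x_k,p_k)$ increases by between $\eta/3$ and $2\eta$ per step. So each quadrant takes $O(1/\eta)$ steps, and is entered and left within angle $2\eta$ of an axis. While the weight equals $L$, each step multiplies $x^2+p^2/(1+L)$ by $1+O(\eta^2)$.

The first and third quadrants lead from the $x$-axis to the $p$-axis. Each of them therefore multiplies $x^2+p^2$ by $(1+q)(1+O(\eta))$. Each of the other two multiplies it by $1+O(\eta)$. If $Ks\le q\le1$ with $K$ large, then $\eta$ is small and every half turn multiplies $x^2+p^2$ by at least $1+q/2$.

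**Part 3.** Take the scalar constraint $x-y=0$ with unit penalty, $f=0$ and $g(y)=y^2$. Then $x_{k+1}=y_k-\lambda_k$ and $y_{k+1}=-y_k$.

The final assertion follows from Theorem 4.2 and part 1. Note that $t\ge s^2$ forces $s<1$, because $t<1$. ∎

Since $g=0$ in part 1, that example also applies to the classical ADMM of Corollary 4.2. For the constraints of SLRQA-NF, it shows that (3) is necessary over the class of $\rho$-weakly convex objectives. A particular surrogate may, of course, tolerate smaller penalties.

## 6 Conclusion

For smooth objectives, PL-ADMM-NF needs neither a range inclusion nor an injective observation operator, so its convergence theory extends to image inpainting. When the ranges are not nested, the penalty must offset the negative curvature divided by the squared sine of the Friedrichs angle.

This threshold is exact without proximal terms, once the normalized Lipschitz constant is below a bound that depends only on the dual step. With varying proximal weights it acquires a correction whose order is also sharp. We have not evaluated $K_\mu$, and the exact boundary for $\ell\ge1/K_\mu$ remains open. Condition A2 gives an explicit sufficient test that does not involve $K_\mu$.
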